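# SUBDIFFERENTIALS OF CONVEX FUNCTIONS COMPOSED WITH WEAKLY CONTINUOUS, WEAKLY DIFFERENTIABLE MAPS ON REFLEXIVE SPACES

Claude

*Autonomous unpublished manuscript*

**1. Introduction and main results.** Let $X,V$ be real Banach spaces with duals $X',V'$. We write $\langle\cdot,\cdot\rangle$ for the duality, $[\cdot,\cdot]$ for an ordered pair and $B_X$ for the closed unit ball of $X$. Let $\varphi:V\to\,]-\infty,+\infty]$ be convex, lower semicontinuous and proper. Given a map $F$ from a neighbourhood of $\bar x\in X$ into $V$, with $\bar y=F(\bar x)\in\operatorname{Dom}\varphi$, put
$$\psi(x)=\varphi(F(x)).$$
Since $\psi$ need not be convex, $\partial\psi(\bar x)$ will mean the Fréchet subdifferential, that is, the set of all $x^*\in X'$ such that
$$\psi(\bar x+z)\ge\psi(\bar x)+\langle x^*,z\rangle-o(\|z\|).$$
For convex functions this is the usual subdifferential.

Tiba [15] computed $\partial\psi$ when $X=V$ is reflexive and $F$ is linear. We extend his formula to nonlinear maps whose continuity and differentiability are understood in the weak topologies. Differentiability is required at one point only.

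Call $F$ *admissible* at $\bar x$ if it is sequentially continuous for the weak topologies on a ball centred at $\bar x$, and there is a bounded linear operator $A:X\to V$, its *weak derivative*, such that the remainder $r(z)=F(\bar x+z)-\bar y-Az$ satisfies
$$\langle u,r(z)\rangle=o(\|z\|)\qquad\text{for every }u\in V'. \tag{1.1}$$
For this kind of differentiability see [13].

Two numbers enter the result. Fix a closed subspace $W\subset V$; one may always take $W=V$. The *defect* of $F$ is
$$k=\inf\{c\ge0:\ \operatorname{dist}(r(z),\,c\|z\|B_W)=o(\|z\|)\}. \tag{1.2}$$
Here and below $\inf\emptyset=+\infty$. Thus $k=0$ means that $F$ is Fréchet differentiable at $\bar x$. For $W=V$ we have $k=\limsup_{z\to0}\|r(z)\|/\|z\|$, which is finite by the Banach–Steinhaus theorem.

The second number depends only on $\varphi,\bar y,A,W$. For $u\in V'$ and $\lambda\ge0$ let
$$\sigma(u,\lambda)=\sup_{y\in\operatorname{Dom}\varphi}\{\langle u,y-\bar y\rangle-\lambda(\varphi(y)-\varphi(\bar y))\}.$$
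This function is nonnegative and sublinear, and $\sigma(u,1)=0$ means $u\in\partial\varphi(\bar y)$. A bounded sequence $\{u_n\}\subset V'$ is *asymptotically normal* if $\sigma(u_n,\lambda_n)\to0$ for some bounded sequence $\lambda_n\ge0$. Let $\chi(M)$ be the Hausdorff measure of noncompactness of $M$, the infimum of those $a>0$ for which finitely many balls of radius $a$ cover $M$. Define
$$\rho=\inf\frac{\chi(\{A^*u_n\})}{\chi(\{u_n|_W\})}. \tag{1.3}$$
The measures are computed in $X'$ and $W'$, and the infimum runs over the asymptotically normal sequences with nonzero denominator.

**Theorem 1.** *Let $X$ be reflexive and let $F$ be admissible at $\bar x$, with weak derivative $A$. Suppose that*
$$\bigcup_{\mu>0}\mu\,(\operatorname{Dom}\varphi-\bar y-R(A))=V, \tag{1.4}$$
$$k=0\quad\text{or}\quad k<\rho. \tag{1.5}$$
*Then*
$$\partial\psi(\bar x)=A^*\partial\varphi(\bar y). \tag{1.6}$$

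In particular, under (1.4) the formula holds for every weakly sequentially continuous map on a reflexive space which is Fréchet differentiable at the single point $\bar x$.

The next two results show how far the hypotheses are necessary.

**Theorem 2.** *Let $X,V$ be reflexive, and fix $\varphi,\bar x,\bar y,A,W$. Suppose that $A^*\partial\varphi(\bar y)$ is nonempty and has empty interior (the latter is automatic if $A$ is not injective). Consider the admissible maps with value $\bar y$ and weak derivative $A$ at $\bar x$.*

(i) *If* (1.4) *fails, then* (1.6) *fails for one of these maps with $k=0$.*

(ii) *If $\kappa>2\rho$, then* (1.6) *fails for one of these maps with $k<\kappa$. If $X,V$ are Hilbert spaces, $\kappa>\rho$ suffices.*

*Hence, in the Hilbert case and for $\kappa>0$, formula* (1.6) *holds for all these maps with $k<\kappa$ if and only if* (1.4) *holds and $\kappa\le\rho$.*

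**Theorem 3.** *Let $X=V$ be nonreflexive. There is a weakly continuous, everywhere Fréchet differentiable map $F:X\to X$, with $F(0)=0$ and $F'(0)=I$, for which* (1.6) *fails at $0$ when $\varphi$ is the indicator function of a suitable line.*

Thus the validity of Theorem 1, even for $k=0$, characterizes the reflexivity of $X$.

Theorem 1 contains Theorem 1 of [15]. There $F=A$, the range $R(A)$ meets the interior of $\operatorname{Dom}\varphi\cap V_1$ in a complemented subspace $V_1$, and $A^*$ is bounded below on the annihilator $V_1^\perp$. The last condition gives $R(A)+V_1=V$, so (1.4) holds, and $k=0$. The number $\rho$ is a version of this lower bound modulo compact sets: if $\varphi$ is the indicator of $V_1$, the asymptotically normal sequences are the bounded sequences which eventually lie in $V_1^\perp$.

For linear maps, the formula is known in all Banach spaces under the condition of Attouch and Brezis [2], and under weaker closedness conditions [4]. We claim nothing new in that case. For nonlinear maps, the closest results known to us are of three kinds.

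- Condition (1.4) is that of Robinson [14] and Zowe–Kurcyusz [17]. Their theory needs continuous, or at least strict, differentiability.
- Halkin [8] needs only continuity near the point and differentiability at it, but allows only finitely many equality constraints. See also [3], [16] and [5, Theorem 3.4].
- Mohammadi, Mordukhovich and Sarabi [11], [12] obtain chain rules with differentiability at one point. They assume metric subregularity, or an Abadie condition, for the nonlinear constraint itself.

Theorem 1 allows infinite dimensional equality constraints, needs neither Lipschitz continuity nor differentiability in norm, and imposes its qualification (1.4) on the linearization alone. It does not contain Robinson's theorem for smooth maps which are not weakly continuous. Remark 2 shows that the formula can fail for the sum of a map of each kind.

Theorem 1 is proved in Section 2, and Theorems 2 and 3 in Section 3. Section 4 treats control problems, with an elliptic example.

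**2. Proof of Theorem 1.** In this section and the next we translate so that $\bar x=0$, $\bar y=0$, $\varphi(0)=0$. We use two classical results.

(FP) A multivalued map of a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point ([6], [7]).

(ES) In a Banach space, weak compactness and weak sequential compactness coincide. Every point in the weak closure of a relatively weakly compact set is the weak limit of a sequence from that set (Eberlein–Šmulian; see [10, Section 2.8]).

The use of a fixed point theorem in place of strict differentiability goes back to [8]. The use of (ES) to handle sequential continuity is taken from [1].

If $u\in\partial\varphi(0)$, then (1.1) gives
$$\psi(z)\ge\langle u,F(z)\rangle=\langle A^*u,z\rangle+o(\|z\|).$$
Hence $A^*\partial\varphi(0)\subset\partial\psi(0)$. For the converse, fix $x^*\in\partial\psi(0)$.

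*Step 1. Approximate multipliers.* For small $t>0$ put
$$\varphi_t(y)=\varphi(ty)/t,\qquad G_t(w)=r(tw)/t.$$
There are numbers $\varepsilon_t>0$, tending to zero with $t$, such that
$$\varphi_t(Aw+G_t(w))\ge\langle x^*,w\rangle-\varepsilon_t,\qquad w\in B_X. \tag{2.1}$$
For $w\in B_X$ consider the convex set
$$\Phi_t(w)=\{z\in B_X:\ \varphi_t(Az+G_t(w))\le\langle x^*,z\rangle-2\varepsilon_t\}.$$
The map $G_t$ is weakly sequentially continuous and $\varphi_t$ is weakly lower semicontinuous. So the graph of $\Phi_t$ is weakly sequentially closed in $B_X\times B_X$, and by reflexivity and (ES) it is weakly compact. By (2.1), $\Phi_t$ has no fixed point. Therefore (FP) gives $w_t\in B_X$ with $\Phi_t(w_t)=\emptyset$.

Set $v_t=G_t(w_t)$. The weakly compact convex set
$$\{[Az+v_t,\ \langle x^*,z\rangle-2\varepsilon_t]:\ z\in B_X\}$$
does not meet the epigraph of $\varphi_t$. Separating the two sets, we find $u_t\in V'$ and $\lambda_t\ge0$, with $\|u_t\|+\lambda_t=1$, such that
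$$\frac{\langle u_t,y\rangle-\lambda_t\varphi(y)}{t}\le\langle A^*u_t-\lambda_tx^*,z\rangle+\langle u_t,v_t\rangle+2\lambda_t\varepsilon_t$$
for all $y\in\operatorname{Dom}\varphi$ and $z\in B_X$. Take the supremum in $y$ and the infimum in $z$. Choosing $t_n\downarrow0$ and writing the index $n$ for $t_n$, we get
$$\frac{\sigma(u_n,\lambda_n)}{t_n}+\|A^*u_n-\lambda_nx^*\|\le\langle u_n,v_n\rangle+2\varepsilon_n. \tag{2.2}$$

By (1.1), $v_n\to0$ weakly, so the right side of (2.2) is bounded. Hence $\sigma_n:=\sigma(u_n,\lambda_n)\to0$, and $\{u_n\}$ is asymptotically normal.

*Step 2. Removal of the remainder.* We show that
$$A^*u_n-\lambda_nx^*\to0\quad\text{strongly in }X'. \tag{2.3}$$
If $k=0$, then $\|v_n\|\to0$ and this follows from (2.2).

Let $0<k<\rho$ and put $\beta=\chi(\{u_n|_W\})$. Take $c>k$ and $b>\beta$. By (1.2) there are $v_n'\in cB_W$ with $\|v_n-v_n'\|\to0$, and these also tend weakly to zero. Cover $\{u_n|_W\}$ by balls of radius $b$ with centres $g_1,\dots,g_m\in W'$. Then
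$$\langle u_n,v_n'\rangle\le\max_i\langle g_i,v_n'\rangle+cb.$$
Letting $n\to\infty$, and then $c\downarrow k$ and $b\downarrow\beta$, we obtain $\limsup\langle u_n,v_n\rangle\le k\beta$. Since $\{\lambda_nx^*\}$ is relatively compact, (2.2) yields
$$\chi(\{A^*u_n\})\le\limsup_{n\to\infty}\|A^*u_n-\lambda_nx^*\|\le k\beta. \tag{2.4}$$
If $\beta>0$, this gives $\rho\le k$, which is excluded. So $\beta=0$, and (2.4) proves (2.3).

*Step 3. Passage to the limit.* On a subsequence, $\lambda_n\to\lambda$. We exclude $\lambda=0$ by the usual uniform boundedness argument. If $\lambda=0$, then $\|u_n\|\to1$ and
$$\delta_n:=\lambda_n+\sigma_n+\|A^*u_n\|+1/n\to0.$$
By (1.4), each $v\in V$ has the form $\mu(y-Az)$ with $\mu>0$ and $y\in\operatorname{Dom}\varphi$. Hence
$$\langle u_n,v\rangle\le\mu\big(\sigma_n+\lambda_n|\varphi(y)|+\|A^*u_n\|\,\|z\|\big)\le C_v\delta_n.$$
The same applies to $-v$. By the Banach–Steinhaus theorem $\{u_n/\delta_n\}$ is bounded, a contradiction.

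Thus $\lambda>0$, and $u_n/\lambda_n$ has a weak-star cluster point $u$. From $\sigma(u_n/\lambda_n,1)=\sigma_n/\lambda_n\to0$ we get $u\in\partial\varphi(0)$. From (2.3) we get $A^*u=x^*$. ∎

**Remark 1.** The hypotheses do not imply metric subregularity, even in the plane. Let $\varphi$ be the indicator of $\{0\}\subset\mathbb R$, and let $F(s,t)=t^3/(t^2+s^4)$, $F(0,0)=0$. Since $|F(s,t)-t|\le s^2/2$, Theorem 1 applies at the origin. The distance to the zero set of $F$ is $|t|$, but $F(s,t)/t\to0$ as $t\to0$ for every $s\ne0$.

**3. Proofs of Theorems 2 and 3.**

*Proof of Theorem 2.* Fix $u_0\in\partial\varphi(0)$.

(i) Take $v$ outside the cone in (1.4), and $\ell\in X'$ with $A^*u_0+\ell\notin A^*\partial\varphi(0)$. The map
$$F(z)=Az+\langle\ell,z\rangle^2v$$
is admissible, with $k=0$. By the choice of $v$, $\psi(z)<+\infty$ implies $\langle\ell,z\rangle=0$. For such $z$ we have $\psi(z)=\varphi(Az)\ge\langle A^*u_0+\ell,z\rangle$. Hence $A^*u_0+\ell\in\partial\psi(0)$, and (1.6) fails.

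(ii) By (1.3) there are an asymptotically normal sequence $\{u_n\}_{n\ge1}$ and numbers $a,b>0$ such that
$$\chi(\{A^*u_n\})<a,\qquad\chi(\{u_n|_W\})>b,$$
with $2a<\kappa b$ in the general case and $a<\kappa b$ in the Hilbert case. After multiplying $u_n,\lambda_n,a,b$ by one constant, we have $\lambda_n\le1$. Replacing $u_n$ by $u_n+(1-\lambda_n)u_0$ changes neither measure. So we may assume $\sigma(u_n,1)\to0$.

The measure $\chi$ of a finite union is the largest of the measures of its parts. Hence there are $\xi\in X'$ and a subsequence on which
$$\|A^*u_n-\xi\|\le a,\qquad\chi(\{u_n|_W\})>b.$$

For each finite dimensional subspace $E\subset W'$, we then have $\operatorname{dist}(u_n|_W,E)>b$ for infinitely many $n$. For these $n$ there is $v\in B_W$, annihilated by $E$, with $\langle u_n,v\rangle=b$. Thus $[0,0]$ lies in the weak closure of
$$\{[v,1/n]:\ n\ge1,\ v\in B_W,\ \langle u_n,v\rangle=b\}.$$
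By reflexivity and (ES), on a further subsequence we obtain
$$v_n\in B_W,\qquad\langle u_n,v_n\rangle=b,\qquad v_n\to0,\quad u_n\to u\quad\text{weakly}.$$
Then $u\in\partial\varphi(0)$, and $d_n:=A^*(u_n-u)\to0$ weakly.

In the Hilbert case,
$$\|A^*u_n-\xi\|^2=\|d_n\|^2+\|A^*u-\xi\|^2+o(1).$$
So $\limsup\|d_n\|\le a$, and in this case we replace $\xi$ by $A^*u$.

Extract once more, taking each index large enough in terms of the preceding one. Since $v_n$ and $u_n-u$ tend weakly to zero, we can arrange that
$$\sigma(u_n,1)\le n^{-2},\qquad\langle u_n,v_{n+1}\rangle\to0,\qquad\langle u_{n+1},v_n\rangle\to0. \tag{3.1}$$
In the Hilbert case we arrange at the same time that the inner products $(v_n|v_{n+1})$ and $(d_n|d_{n+1})$ tend to zero.

Let $\delta>0$. Since $A^*\partial\varphi(0)$ has empty interior, there is $x^*\notin A^*\partial\varphi(0)$ with $\|x^*-\xi\|\le\delta$. Put
$$\ell=x^*-A^*u,\qquad\ell_n=x^*-A^*u_n=\ell-d_n.$$
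Choose a continuous $\theta:\mathbb R\to[0,1]$, equal to $1$ on $[-\frac12,\frac12]$ and to $0$ outside $]-1,1[$. Writing $s=\langle\ell,z\rangle$, define $F=A+r$ by
$$r(z)=\frac1b\sum_{n\ge1}\theta\Big(\frac1s-n\Big)\langle\ell_n,z\rangle\,v_n\quad\text{if }s>0,\qquad r(z)=0\quad\text{if }s\le0. \tag{3.2}$$

At most two consecutive terms are nonzero, and their indices tend to infinity as $s\downarrow0$. Their coefficients are bounded by a constant times $\|z\|$. Since $v_n\to0$ weakly, this proves (1.1), and also weak sequential continuity at the points where $s\le0$. On a weak neighbourhood of a point where $s>0$, the sum is finite and its terms are weakly continuous. So $F$ is admissible.

The values of $r$ lie in $W$, and $\limsup\|\ell_n\|\le a+\delta$. Therefore $k\le2(a+\delta)/b$. In the Hilbert case we have, uniformly in $\alpha,\beta,z$ as $n\to\infty$,
$$\|\alpha v_n+\beta v_{n+1}\|^2\le(1+o(1))(\alpha^2+\beta^2),$$
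$$\langle d_n,z\rangle^2+\langle d_{n+1},z\rangle^2\le(a^2+o(1))\|z\|^2.$$
As $\|\ell\|\le\delta$ in that case, we get $k\le(a+\sqrt2\,\delta)/b$. In both cases $k<\kappa$ for small $\delta$.

It remains to show that $x^*\in\partial\psi(0)$. If $s\le0$, then
$$\psi(z)=\varphi(Az)\ge\langle A^*u,z\rangle\ge\langle x^*,z\rangle.$$
If $0<s\le1$, take $n$ with $|n-1/s|\le\frac12$. Then $n^{-2}\le4s^2$, so $n\to\infty$ as $z\to0$. By (3.1) and (3.2), $\langle u_n,r(z)\rangle=\langle\ell_n,z\rangle+o(\|z\|)$. Hence
$$\psi(z)\ge\langle u_n,Az+r(z)\rangle-n^{-2}=\langle x^*,z\rangle+o(\|z\|).$$
This proves (ii). The last assertion follows from (i), (ii) and Theorem 1. ∎

*Proof of Theorem 3.* Up to isomorphism, $X=\mathbb R\times Y$ with $Y$ nonreflexive. By a theorem of James [9], there are bounded sequences $\{x_m\}\subset Y$ and $\{g_n\}\subset Y'$ such that
$$\langle g_n,x_m\rangle=1\quad(n\le m),\qquad\langle g_n,x_m\rangle=0\quad(n>m). \tag{3.3}$$
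Shifting along such a sequence is a classical way to obtain maps of convex sets without fixed points. We need such a map which is bounded, smooth and weakly continuous on all of $Y$.

Let $g$ be a weak-star cluster point of $\{g_n\}$. It annihilates every $x_m$, so the functionals $f_n=g_n-g$ also satisfy (3.3). Moreover,
$$\liminf_{n\to\infty}|\langle f_n,y\rangle|=0\qquad\text{for every }y\in Y. \tag{3.4}$$
Take a smooth $\gamma:\mathbb R\to[0,1]$ which vanishes on $[-\frac12,\frac12]$ and has $\gamma(1)=1$. Put
$$c_1=1,\qquad c_n(y)=\prod_{j<n}\gamma(\langle f_j,y\rangle),\qquad K(y)=\sum_{n\ge1}\big(c_n(y)-c_{n+1}(y)\big)x_n.$$

By (3.4), every point has a weak neighbourhood on which all but finitely many $c_n$ vanish. So $K$ is smooth and weakly continuous. It is bounded, because $K(y)$ is a convex combination of the $x_n$.

From (3.3) we get $\langle f_n,K(y)\rangle=c_n(y)$. If $K(y)=y$, induction gives $\langle f_n,y\rangle=1$ for all $n$, contrary to (3.4). Thus $K$ has no fixed point.

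Define
$$F(t,y)=[t,\ y-t^2K(y/t^2)]\quad(t\ne0),\qquad F(0,y)=[0,y].$$
This map is smooth and weakly continuous where $t\ne0$. Since $\|F(t,y)-[t,y]\|\le Ct^2$, it is also weakly continuous and Fréchet differentiable, with derivative $I$, at the points where $t=0$.

Let $\varphi$ be the indicator of $\mathbb R\times\{0\}$. Then $\psi$ is the indicator of the origin. So $\partial\psi(0)=X'$, whereas $\partial\varphi(0)=\{0\}\times Y'$. ∎

**Remark 2.** Even in Hilbert space and with $k=0$, one cannot add a $C^1$ term to the map in Theorem 1. The example is a variant of Kakutani's shift map of the ball.

For $y\in\ell^2$ let $s_0=0$, $s_n=y_1^2+\dots+y_n^2$, and
$$(Ty)_n=\operatorname{sgn}(y_n)\big(\min\{1,s_n\}-\min\{1,s_{n-1}\}\big)^{1/2}.$$
Then $T$ is a retraction onto the unit ball, and $|(Ty)_n|\le|y_n|$. It is weakly continuous, because it is bounded and each coordinate depends continuously on finitely many coordinates of $y$.

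Let $S$ be the right shift and $e_1$ the first basis vector. Put $F(0,y)=[0,y]$ and, for $t\neq0$,
$$F(t,y)=\big[t,\ y-t^2ST(y/t^2)-\big((t^4-\|y\|^2)^+\big)^2e_1\big].$$
The last term is $C^1$, the rest is weakly continuous, and $F'(0)=I$.

Suppose the second component vanishes for some $t\ne0$. If $\|y\|\ge t^2$, then $y_1=0$ and $|y_{n+1}|\le|y_n|$, so $y=0$, a contradiction. If $\|y\|<t^2$, then $y=Sy+ce_1$ with $c>0$, which is impossible in $\ell^2$. So (1.6) fails for the indicator of $\mathbb R\times\{0\}$, as above.

**4. Applications to control problems.** Let $Y,U$ be reflexive Banach spaces and $H,Z$ Banach spaces. Let $J:Y\to H$ be linear and bounded, and let $L:H\times U\to\,]-\infty,+\infty]$ be convex, lower semicontinuous and proper. Given $E:Y\times U\to Z$, consider the problem
$$\inf\{L(Jy,u):\ E(y,u)=0\}. \tag{4.1}$$

Let $[\bar y,\bar u]$ be a local solution with finite cost. Assume that $E$ is admissible there, with weak derivative $[\eta,v]\mapsto\Lambda\eta-Bv$, and that $\Lambda:Y\to Z$ is an isomorphism. Put
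$$k_E=\limsup_{[\eta,v]\to0}\frac{\|E(\bar y+\eta,\bar u+v)-\Lambda\eta+Bv\|}{\|\eta\|+\|v\|}.$$
We do not assume that the state equation has a solution, or at most one solution, for other controls.

**Theorem 4.** *In this setting, suppose that some $[y_0,u_0]\in Y\times U$ satisfies*
$$\Lambda(y_0-\bar y)=B(u_0-\bar u),\qquad Jy_0\in\operatorname{int}\operatorname{Dom}L(\cdot,u_0). \tag{4.2}$$
*Suppose also that either $k_E=0$, or $J$ is compact and $k_E\|\Lambda^{-1}\|<1$. Then there are $p\in Z'$ and $h\in H'$ such that*
$$\Lambda^*p=-J^*h,\qquad[h,B^*p]\in\partial L(J\bar y,\bar u). \tag{4.3}$$

*Proof.* Take $X=Y\times U$ and $V=H\times U\times Z$, with the sum norms, and $W=\{0\}\times\{0\}\times Z$. Let $F(y,u)=[Jy,u,E(y,u)]$. Let $\varphi(a,b,c)$ equal $L(a,b)$ if $c=0$, and $+\infty$ otherwise. Then $F$ is admissible with defect $k_E$, and $0\in\partial\psi(\bar y,\bar u)$. Also
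$$A^*[h,q,p]=[J^*h+\Lambda^*p,\ q-B^*p]. \tag{4.4}$$

Given $[a,b,c]\in V$ and $s>0$, put
$$v=u_0-\bar u-sb,\qquad\eta=y_0-\bar y-s\Lambda^{-1}(Bb+c).$$
Then
$$F(\bar y,\bar u)+A[\eta,v]+s[a,b,c]=[Jy_0+O(s),\,u_0,\,0].$$
By (4.2) this point lies in $\operatorname{Dom}\varphi$ for small $s$, so (1.4) holds.

If $J$ is compact, so is $J^*$. For every bounded sequence $[h_n,q_n,p_n]$, formula (4.4) then gives
$$\chi(\{A^*[h_n,q_n,p_n]\})\ge\chi(\{\Lambda^*p_n\})\ge\chi(\{p_n\})/\|\Lambda^{-1}\|.$$
Hence $\rho\ge1/\|\Lambda^{-1}\|$. So (1.5) holds in either case, and (4.3) follows from Theorem 1 and (4.4). ∎

For linear $E$ these are the necessary conditions of [15, Section 3].

As an example, let $\Omega\subset\mathbb R^N$, $N\ge3$, be a bounded domain containing the origin. Let $L$ be convex, lower semicontinuous and proper on $L^2(\Omega)\times L^2(\Omega)$, with $L(\cdot,u_0)$ everywhere finite for some $u_0$. Let $B:L^2(\Omega)\to H^{-1}(\Omega)$ be linear and bounded. We minimize $L(y,u)$ subject to
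$$-\Delta y+f(x,y)=Bu,\qquad y\in H_0^1(\Omega). \tag{4.5}$$
Here $f(x,s)$ is measurable in $x$, continuous in $s$, and satisfies $|f(x,s)|\le C|s|/|x|^2$. It need not be monotone or locally Lipschitz in $s$.

**Corollary.** *Let $[\bar y,\bar u]$ be a local solution of this problem with finite cost. Suppose that, for almost every $x$, the function $f(x,\cdot)$ has a derivative $c(x)$ at $\bar y(x)$, that $0\le c(x)\le C/|x|^2$, and that*
$$|f(x,\bar y(x)+s)-f(x,\bar y(x))-c(x)s|\le\mu\frac{|s|}{|x|^2}\qquad(s\in\mathbb R), \tag{4.6}$$
*with a constant $\mu<(N-2)^2/4$. Then there is $p\in H_0^1(\Omega)$ such that $\Delta p-cp\in L^2(\Omega)$ and*
$$[\Delta p-cp,\ B^*p]\in\partial L(\bar y,\bar u).$$

*Proof.* Take $Y=H_0^1$ with the norm $\|\nabla y\|_2$, $Z=H^{-1}$, $H=U=L^2$, and let $J$ be the compact embedding. Hardy's inequality states that
$$\big\|\eta/|x|\big\|_2\le\frac{2}{N-2}\|\nabla\eta\|_2.$$
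By duality, $g\mapsto g/|x|$ maps $L^2$ into $H^{-1}$ with norm at most $2/(N-2)$. Thus $E(y,u)=-\Delta y+f(\cdot,y)-Bu$ is well defined. By the Lax–Milgram theorem, $\Lambda=-\Delta+c$ is an isomorphism with $\|\Lambda^{-1}\|\le1$.

Let $\omega(x,s)$ be the expression inside the absolute value on the left of (4.6). The remainder of $E$ is $\omega(\cdot,\eta)$, and the two bounds above give
$$k_E\le4\mu/(N-2)^2<1.$$

Let $\eta_n\to\eta$ weakly in $Y$ and $t_n\downarrow0$. Every subsequence has a further subsequence on which $\eta_n\to\eta$ almost everywhere. On it,
$$|x|\,\omega(x,\eta_n)\to|x|\,\omega(x,\eta),\qquad|x|\,\omega(x,t_n\eta_n)/t_n\to0\qquad\text{a.e. in }\Omega.$$
Both sequences are bounded in $L^2$, so they converge weakly in $L^2$. After division by $|x|$ they converge weakly in $H^{-1}$. The first limit proves the weak sequential continuity of $E$. The second proves (1.1), since bounded sequences in $Y$ have weakly convergent subsequences.

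Finally, (4.2) holds with $y_0=\bar y+\Lambda^{-1}B(u_0-\bar u)$, and Theorem 4 applies. ∎

A positive defect does occur here. The function $f(x,s)=\mu s^+/|x|^2$, with $0<\mu<(N-2)^2/4$, satisfies the hypotheses whenever $\bar y\ne0$ almost everywhere. Take a nonzero test function $\eta\ge0$ supported near the origin, and put $\eta_j(x)=j^{(N-2)/2}\eta(jx)$. These functions have constant norm and tend weakly to zero in $Y$. For each $t>0$,
$$\langle\omega(\cdot,t\eta_j)+\omega(\cdot,-t\eta_j),\eta_j\rangle\ge\mu\int_\Omega\frac{(t\eta_j-|\bar y|)\eta_j}{|x|^2}\,dx\ \longrightarrow\ \mu t\int_\Omega\frac{\eta^2}{|x|^2}\,dx\qquad(j\to\infty).$$
So $E$ is not Fréchet differentiable at $[\bar y,\bar u]$.
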